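# A SHORT PROOF OF CONVERGENCE FOR THE HYBRID STEEPEST-DESCENT METHOD WITH ERRORS IN BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $X$ be a reflexive Banach space with a weakly sequentially continuous duality mapping, $T:X\to X$ a nonexpansive mapping with $C=Fix(T)\ne\emptyset$, and $F:X\to X$ a $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive mapping with $\delta+\lambda>1$. Saeidi and Haydari proved that, under suitable control conditions, a hybrid steepest-descent method with sequential or functional errors converges strongly to the unique solution of $VI^*(F,C)$. We give a short, self-contained proof of their theorem, including the existence of the solution. A one-step inequality replaces Suzuki's lemma, and neither Opial's condition nor the demiclosedness principle is used.

*MSC(2020):* 47H09, 47H10, 47J20.
*Keywords:* Hybrid steepest-descent method, nonexpansive mapping, asymptotic regularity, variational inequality.

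## 1. Introduction

Let $X$ be a real Banach space with single-valued normalized duality mapping $J$. Given $F:X\to X$ and a nonexpansive mapping $T:X\to X$ with fixed point set $C\neq\emptyset$, the problem $VI^*(F,C)$ asks for a point $p\in C$ with

$$\langle Fp,J(x-p)\rangle\ge0\qquad\text{for all }x\in C.$$

In Hilbert space, Yamada [15] solved this problem for strongly monotone Lipschitzian $F$ by the hybrid steepest-descent method, which avoids projecting onto $C$. Xu and Kim [14] weakened his control conditions, and Ceng, Ansari and Yao [4] carried the method over to Banach spaces. Saeidi and Haydari [9] then allowed errors. Their main result is the following (see the introduction, Theorems 3.1 and 4.1, and Remark 4.3 of [9]).

**Theorem 1.1.** *Let $X$ be reflexive and $J$ weakly sequentially continuous. Let $T:X\to X$ be nonexpansive with $C=Fix(T)\neq\emptyset$, and let $F:X\to X$ be $\delta$-strongly accretive and $\lambda$-strictly pseudocontractive with $\delta+\lambda>1$. Let $\{\alpha_n\},\{\beta_n\}\subset[0,1]$ and $\{\lambda_n\}\subset(0,1]$ satisfy*

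$$\lambda_n\to0,\qquad \sum_n\lambda_n=\infty,\qquad \frac{1-\alpha_n}{\lambda_n}\to0,\qquad 0<\liminf_n\beta_n\le\limsup_n\beta_n<1 .$$

*Starting from $x_0\in X$, define*

$$\begin{cases} z_n=\alpha_nTx_n+(1-\alpha_n)y_n,\\ x_{n+1}=(1-\beta_n)x_n+\beta_n(z_n-\lambda_nFz_n),\end{cases}\tag{1.1}$$

*where the errors $y_n$ are of one of the following kinds:*

(a) *$\{y_n\}$ is bounded;*

(b) *$y_n=S_nx_n$, where $\|S_nx-q\|\le l\|x-q\|$ for some $q\in C$, some $l>0$, and all $x$ and $n$;*

(c) *$y_n\in\overline{co}\{T^ix_n:i\ge0\}$ for all $n$.*

*Then $\{x_n\}$ converges strongly to the unique solution of $VI^*(F,C)$.*

The proof in [9] rests on three substantial quoted results: Suzuki's lemma [11], the demiclosedness principle (obtained through Opial's condition), and the existence theorem of [4]. One can instead view (1.1) as a perturbed viscosity iteration of the type studied in [16], or reduce it to Halpern's iteration, as Aoyama and Kimura [1] do for the hybrid method in Hilbert space. This leaves the convergence of those iterations to be proved.

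The main difficulty is to show that $x_n-Tx_n\to0$ without any convexity assumption on the norm. Suzuki's lemma, which does this, descends from the work of Ishikawa [7] and Goebel and Kirk [5]; see [8] for a comparison. The usual proofs follow the iteration through a long block of indices and control errors that grow exponentially with the length of the block. A recent instance is [12, Lemma 4.2]. Explicit estimates for inexact iterations are obtained by probabilistic methods in [2], and another proof of Ishikawa's theorem is given in [6].

In this paper we prove Theorem 1.1 using only Banach's contraction principle and the weak sequential compactness of balls in $X$. There are two simplifications.

1. We prove $x_n-Tx_n\to0$ by applying the triangle inequality to a *single* step of the iteration, along the ray from $Tx_n$ through $x_n$ (Lemma 2.3). There is no induction over blocks, no choice of subsequence and no exponential estimate.
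2. One inequality for a regularized sequence gives both the solution of $VI^*(F,C)$ and the limit estimate needed for convergence (Lemma 2.4). Demiclosedness is never needed.

The three kinds of errors are treated together. The proof also allows $\liminf_n\beta_n=0$, provided $\sum_n\beta_n\lambda_n=\infty$. We claim no priority for this by-product, since control conditions have a large literature (see, e.g., [17]).

Several ingredients are known. Lemma 2.1 is from [4], and Lemma 2.2 is a form of a standard lemma [13]. Lemma 2.3 is a variant of the Ishikawa–Suzuki lemma, and our contribution is its proof. We have not seen this proof elsewhere, although we have not compared it with the full texts of [6, 8]. The regularization in Lemma 2.4 is Browder's [3], and testing it against approximate fixed points is an idea used by Shioji and Takahashi [10]. The outline of Section 3 is the customary one for Halpern-type methods, and it is also followed in [9].

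## 2. Preliminaries

From now on, $X$, $T$, $C$ and $F$ are as in Theorem 1.1. The mapping $J:X\to X^*$ is characterized by $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$, so $J(-x)=-Jx$. Weak sequential continuity means that $u_n\rightharpoonup u$ implies $Ju_n\rightharpoonup^*Ju$. The assumptions on $F$ say that $\delta,\lambda\in(0,1)$, $\delta+\lambda>1$, and

$$\delta\|x-y\|^2\le\langle Fx-Fy,J(x-y)\rangle\le\|x-y\|^2-\lambda\|(I-F)x-(I-F)y\|^2\tag{2.1}$$

for all $x,y\in X$. Put $\tau=1-\sqrt{(1-\delta)/\lambda}\in(0,1)$.

**Lemma 2.1.** *For $s\in[0,1]$, the mapping $I-sF$ is $(1-\tau s)$-Lipschitzian. In particular, $F$ is Lipschitzian.*

*Proof.* The outer terms of (2.1) give the case $s=1$. For general $s$, write $I-sF=(1-s)I+s(I-F)$. $\square$

**Lemma 2.2.** *Let $\{a_n\}$, $\{c_n\}$ and $\{\theta_n\}$ be real sequences with $\sum_n\theta_n=\infty$. If, for all large $n$,*

$$0\le\theta_n\le1\quad\text{and}\quad a_{n+1}\le(1-\theta_n)a_n+\theta_nc_n,$$

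*then $\limsup_n a_n\le\limsup_n c_n$.*

*Proof.* Let $c>\limsup_n c_n$. For large $n$ we have $(a_{n+1}-c)^+\le(1-\theta_n)(a_n-c)^+$. Since $\sum_n\theta_n=\infty$, it follows that $(a_n-c)^+\to0$. $\square$

**Lemma 2.3.** *Let $\{x_n\}$ be a bounded sequence such that*

$$x_{n+1}=(1-\beta_n)x_n+\beta_n(Tx_n+e_n),$$

*where $e_n\to0$, $\beta_n\in[0,1]$, $\sum_n\beta_n=\infty$ and $\limsup_n\beta_n<1$. Then $x_n-Tx_n\to0$.*

*Proof.* Put $v_n=x_n-Tx_n$ and $d=\limsup_n\|v_n\|<\infty$. For $t\ge0$ define

$$w_n(t)=Tx_n+tv_n=tx_n-(t-1)Tx_n,\qquad h(t)=\limsup_n\|w_n(t)\|-td.$$

The function $h$ is bounded, because $|h(t)|\le\sup_n\|Tx_n\|$.

Fix $b$ with $\limsup_n\beta_n<b<1$, and let $\theta_n=\beta_n/b$. Let $t\ge1$ and $s=(1-b)t$. Since $x_{n+1}-x_n=\beta_n(e_n-v_n)$ and $w_n(s)=w_n(t)-btv_n$, we have

$$\begin{aligned}
w_{n+1}(t)&=w_n(t)+t\beta_n(e_n-v_n)-(t-1)(Tx_{n+1}-Tx_n)\\
&=(1-\theta_n)w_n(t)+\theta_nw_n(s)+t\beta_ne_n-(t-1)(Tx_{n+1}-Tx_n).
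\end{aligned}$$

Moreover, $\|Tx_{n+1}-Tx_n\|\le\beta_n(\|v_n\|+\|e_n\|)$, and $\theta_n\le1$ for large $n$. For such $n$,

$$\|w_{n+1}(t)\|\le(1-\theta_n)\|w_n(t)\|+\theta_n\big\{\|w_n(s)\|+b(t-1)\|v_n\|+2bt\|e_n\|\big\}.$$

Lemma 2.2 gives $h(t)+td\le h(s)+sd+b(t-1)d$, that is,

$$h(t)\le h\big((1-b)t\big)-bd\qquad(t\ge1).$$

As $t\to\infty$, the functions $h(t)$ and $h((1-b)t)$ have the same finite upper limit. Hence $d=0$. $\square$

**Lemma 2.4.** *The problem $VI^*(F,C)$ has a unique solution $p$. Every bounded sequence $\{x_n\}$ with $x_n-Tx_n\to0$ satisfies*

$$\liminf_n\,\langle Fp,J(x_n-p)\rangle\ge0.\tag{2.2}$$

*Proof.* Let $D$ be the set of all $w\in X$ for which there is a sequence $u_n\rightharpoonup w$ with $u_n-Tu_n\to0$. Constant sequences show that $C\subset D$.

For each integer $m\ge1$, the mapping $(mT+I-F)/(m+1)$ is a contraction by Lemma 2.1. Its fixed point $p_m$ satisfies $Fp_m=-m(p_m-Tp_m)$. Take $w\in D$ and a corresponding sequence $\{u_n\}$. Since $T$ is nonexpansive,

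$$\langle m(u_n-Tu_n)+Fp_m,J(u_n-p_m)\rangle=m\big\{\|u_n-p_m\|^2-\langle Tu_n-Tp_m,J(u_n-p_m)\rangle\big\}\ge0.$$

Letting $n\to\infty$, we obtain

$$\langle Fp_m,J(w-p_m)\rangle\ge0\qquad(w\in D,\ m\ge1).\tag{2.3}$$

By strong accretivity, it follows that

$$\delta\|w-p_m\|^2\le\langle Fw,J(w-p_m)\rangle\qquad(w\in D,\ m\ge1).\tag{2.4}$$

Taking any $w\in C$ in (2.4) shows that $\{p_m\}$ is bounded. Hence $p_m-Tp_m=-Fp_m/m\to0$. By reflexivity, a subsequence $\{p_{m_i}\}$ converges weakly to some $p$, and $p\in D$ by the definition of $D$. We may therefore take $w=p$ in (2.4). Since $J(p-p_{m_i})\rightharpoonup^*0$, this gives $p_{m_i}\to p$ in norm. Thus $Tp=p$ and $Fp_{m_i}\to Fp$ in norm, and (2.3) yields

$$\langle Fp,J(w-p)\rangle\ge0\qquad(w\in D).\tag{2.5}$$

In particular, $p$ solves $VI^*(F,C)$. If $q$ is also a solution, adding the two variational inequalities gives $\langle Fp-Fq,J(p-q)\rangle\le0$, so $q=p$.

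Finally, the lower limit in (2.2) is attained along a weakly convergent subsequence of $\{x_n\}$. The weak limit of that subsequence lies in $D$, so (2.5) applies. $\square$

## 3. Iterative methods with sequential and functional errors

**Theorem 3.1.** *Let $X$, $T$, $C$ and $F$ be as in Theorem 1.1. Let $\{\alpha_n\},\{\beta_n\}\subset[0,1]$ and $\{\lambda_n\}\subset(0,1]$ satisfy*

$(C1)$ $\lambda_n\to0$;

$(C2)$ $\sum_n\beta_n\lambda_n=\infty$;

$(C3)$ $(1-\alpha_n)/\lambda_n\to0$;

$(C4)$ $\limsup_n\beta_n<1$.

*Let $\{x_n\}$ be generated by* (1.1), *and assume that, for some constant $K$,*

$$\|y_n\|\le K(1+\|x_n\|)\qquad(n\ge0).\tag{3.1}$$

*Then $\{x_n\}$ converges strongly to the unique solution $p$ of $VI^*(F,C)$.*

*Proof.* Take $p$ from Lemma 2.4, and write

$$r_n=\|x_n-p\|,\qquad\gamma_n=\beta_n\lambda_n,\qquad F_n=I-\lambda_nF,\qquad\sigma=\tau/2.$$

**Step 1.** *$\{x_n\}$ is bounded.*

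By (3.1), $\|y_n-p\|\le L(1+r_n)$ for some constant $L$. Hence

$$\|z_n-p\|\le r_n+\lambda_n\varepsilon_n(1+r_n),\qquad\text{where }\varepsilon_n=L(1-\alpha_n)/\lambda_n\to0.$$

By (1.1),

$$x_{n+1}-p+\gamma_nFp=(1-\beta_n)(x_n-p)+\beta_n(F_nz_n-F_np).$$

By Lemma 2.1, the right side has norm at most $(1-\tau\gamma_n)r_n+\gamma_n\varepsilon_n(1+r_n)$. For large $n$ we have $\varepsilon_n\le\sigma$, and therefore

$$\|x_{n+1}-p+\gamma_nFp\|\le(1-\sigma\gamma_n)r_n+\gamma_n\varepsilon_n.\tag{3.2}$$

Thus $r_{n+1}\le(1-\sigma\gamma_n)r_n+\gamma_n(\varepsilon_n+\|Fp\|)$, and Lemma 2.2 gives $\limsup_n r_n\le\|Fp\|/\sigma$.

**Step 2.** *$x_n-Tx_n\to0$.*

The iteration has the form considered in Lemma 2.3, with

$$e_n=(1-\alpha_n)(y_n-Tx_n)-\lambda_nFz_n.$$

By Step 1 and (3.1), the sequences $\{Tx_n\}$, $\{y_n\}$ and $\{Fz_n\}$ are bounded. So $e_n\to0$ by (C1) and (C3). Since $\sum_n\beta_n\ge\sum_n\gamma_n=\infty$ and (C4) holds, Lemma 2.3 applies.

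**Step 3.** *$x_n\to p$.*

Pair the vector on the left of (3.2) with $J(x_{n+1}-p)$. For large $n$ this gives

$$r_{n+1}^2\le(1-\sigma\gamma_n)r_nr_{n+1}+\gamma_nc_n,\qquad c_n=\varepsilon_nr_{n+1}-\langle Fp,J(x_{n+1}-p)\rangle.$$

Using $2r_nr_{n+1}\le r_n^2+r_{n+1}^2$, we get

$$r_{n+1}^2\le(1-\sigma\gamma_n)r_n^2+2\gamma_nc_n.$$

Steps 1 and 2 and (2.2) show that $\limsup_n c_n\le0$. By Lemma 2.2, $r_n\to0$. $\square$

*Proof of Theorem 1.1.* Condition (C2) follows from $\sum_n\lambda_n=\infty$ and $\liminf_n\beta_n>0$, so it remains to check (3.1). This is immediate in cases (a) and (b). In case (c), fix $q\in C$. The closed ball with center $q$ and radius $\|x_n-q\|$ contains every $T^ix_n$, and hence contains $y_n$. So $\|y_n-q\|\le\|x_n-q\|$, which gives (3.1). $\square$

## 4. Some further results

The proof of Theorem 1.1 is now complete. We add that the same argument covers the second scheme of [9, Theorems 3.2 and 4.2], as well as the Hilbert space versions.

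**Theorem 4.1.** *In Theorem 3.1, replace the second line of* (1.1) *by*

$$x_{n+1}=(1-\beta_n)Tx_n+\beta_n(z_n-\lambda_nFz_n),$$

*and replace* (C4) *by the conditions $\lambda_n/\lambda_{n+1}\to1$ and $\sum_n|\beta_n-\beta_{n-1}|<\infty$. Then $\{x_n\}$ still converges strongly to $p$.*

*Proof.* Since $\|Tx_n-p\|\le r_n$, inequality (3.2) remains valid, and so do Steps 1 and 3. Only Step 2 changes.

By (C3), $\|z_n-Tx_n\|=o(\lambda_n)$. As $F$ is Lipschitzian, we can write $x_{n+1}=(I-\gamma_nF)Tx_n+\gamma_ne_n$ with $e_n\to0$. Put $d_n=\|x_n-x_{n-1}\|$ and $M=\sup_n\|e_n-FTx_n\|$. Subtracting consecutive equations and using Lemma 2.1 gives

$$d_{n+1}\le(1-\tau\gamma_n)d_n+M|\gamma_n-\gamma_{n-1}|+\gamma_n\|e_n-e_{n-1}\|.$$

Here $|\gamma_n-\gamma_{n-1}|\le|\beta_n-\beta_{n-1}|+\gamma_n|1-\lambda_{n-1}/\lambda_n|$. Let $R_n=M\sum_{j\ge n}|\beta_j-\beta_{j-1}|$, so that $R_n\to0$. Then

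$$d_{n+1}+R_{n+1}\le(1-\tau\gamma_n)(d_n+R_n)+\gamma_n\,o(1).$$

By Lemma 2.2, $d_n\to0$. Since also $x_{n+1}-Tx_n\to0$, we conclude that $x_n-Tx_n\to0$. $\square$

**Remark 4.2.** The proofs use only two properties of $F$: it is strongly accretive, and $I-F$ is a contraction. If $F$ is $r$-strongly monotone and $\mu$-Lipschitzian on a Hilbert space, then $\eta F$ has both properties for $0<\eta<2r/\mu^2$, because $I-\eta F$ has Lipschitz constant at most $\sqrt{1-2\eta r+\eta^2\mu^2}$. Replace $(F,\lambda_n)$ by $(\eta F,\lambda_n/\eta)$ and discard finitely many terms. This shows that Theorems 3.1 and 4.1 hold for such $F$, which recovers [9, Theorems 5.2 and 5.4].
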